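\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\logit{\mathop{\rm logit}\nolimits}
\def\Bin{\mathrm{Bin}}
\def\Hyp{\mathrm{Hyp}}
\def\Ex{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\PP{\mathcal{P}}
\def\XX{\mathcal{X}}
\def\lo{\underline{\theta}}
\def\up{\overline{\theta}}

\begin{document}

\title{Shortest Exact Confidence Intervals with Bounds Monotone in Every Count\\ -- Binomial Parameters and Odds Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
We construct exact confidence intervals for a binomial parameter which have minimal total length for every sample size, and whose bounds never decrease when a success is added and never increase when a failure is added. Blyth and Still (1983) tabulated such intervals for sample sizes up to 30 at two confidence levels. Our construction works for all sample sizes and levels. It applies equally to conditional inference about an odds ratio, or any integer contrast in a saturated log-linear model. The resulting intervals are symmetric, shortest among all conditionally exact confidence sets, and weakly monotone in each cell count. For levels above $1/2$ we give a formula for each bound and prove two converses: the convexity condition behind the construction is necessary, and no such intervals exist for the common odds ratio of two tables.

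\paragraph{AMS 2020 subject classification:} 62F25, 62H17, 60E15.

\paragraph{Key words:} Acceptance region, binomial distribution, convex likelihood ratio, odds ratio, sample size, Sterne's method.

\section{Introduction}

Equal-tailed confidence intervals, such as those of Clopper and Pearson (1934), react to new data as one would expect: a further success moves the bounds up, and a further failure moves them down. Shorter exact intervals need not do so. After $41$ failures in $41$ trials, the $95\%$-interval based on Sterne's (1954) method is $[0, 0.082]$. After one more failure it is $[0, 0.089]$. Anomalies of this kind are discussed by Vos and Hudson (2008) and Thulin and Zwanzig (2017), and they are a standard argument against short intervals; see also Thulin (2014).

Crow (1956) observed that Sterne's binomial confidence sets have minimal total length, and he closed their gaps by shifting acceptance regions. Casella (1986) and Schilling and Doi (2014) gave further constructions, and Bartroff et al.\ (2023) treated the hypergeometric family. All of these deal with one sample size at a time. Blyth and Still (1983) asked in addition for monotonicity in the sample size $n$, and produced tables with this property for $n \le 30$ at the levels $95\%$ and $99\%$. To our knowledge it has not been shown that their requirements can be met in general. For odds ratios, Sterne's method was implemented by Baptista and Pike (1977) and by D\"umbgen (2021), whose general framework is our starting point. Here there are four counts in which the bounds ought to be monotone.

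We show that monotonicity in all counts costs no length at all. D\"umbgen's analysis rests on the behaviour of interval probabilities along one exponential family. We compare such probabilities between different families, using the fact that the addition of one observation changes the conditional distribution by an affine factor. This leads to one explicit acceptance rule for all sample sizes and margins. We do not claim that the intervals are nested in the confidence level, a property known to conflict with minimal length (Blaker 2000).

Section~\ref{Setting} introduces the models. Section~\ref{Main} contains the rule, its monotonicity, and results which mark the limits of such constructions. A formula for the bounds is the subject of Section~\ref{Computation}, and Section~\ref{Examples} treats special cases. The proofs are collected in Section~\ref{Proofs}.

\section{The general setting}
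\label{Setting}

Fix nonzero integers $c_1,\ldots,c_J$ without common divisor, not all of the same sign. Let $Y_1,\ldots,Y_J$ be independent Poisson counts with unknown means $\lambda_j > 0$. The parameter of interest is
\[
	\theta \ = \ \sum_{j=1}^J c_j \log \lambda_j .
\]
The \emph{fibre} of a table $y \in \N_0^J$ consists of the tables $y + xc$, where $x$ runs through the finite interval of integers $\XX^y := \{x \in \Z : y + xc \in \N_0^J\}$. Given that $Y$ lies in this fibre, $Y = y + Xc$, where $X$ has the distribution $P^y_\theta$ with weights proportional to
\[
	w^y_x \, e^{\theta x} , \qquad w^y_x \ := \ \prod_{j=1}^J \frac{1}{(y_j + c_j x)!} , \quad x \in \XX^y .
\]
We put $w^y_x := 0$ outside $\XX^y$. The table $y$ itself corresponds to $x = 0$. The same distributions arise under multinomial or product-multinomial sampling, provided that the fixed totals are constant on fibres.

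\paragraph{Binomial distributions.}
Let $c = (1,-1)$, the counts being the numbers of successes and failures. A fibre is given by the sample size $n$, and $P^y_\theta$ is a translate of $\Bin(n,p)$ with $\theta = \logit(p)$.

\paragraph{Odds ratios.}
For a two-by-two table $(y_{11}, y_{12}; y_{21}, y_{22})$ let $c = (1,-1;-1,1)$. A fibre is given by the margins, and $\theta$ is the log-odds ratio.

\paragraph{Other contrasts.}
For three genotype counts, $c = (1,-2,1)$ leads to conditioning on the allele counts, and Hardy--Weinberg equilibrium means $\theta = -\log 4$. For a $2\times2\times2$ table, $c_{ijk} = (-1)^{i+j+k}$ gives the three-factor interaction.

\section{Shortest monotone confidence intervals}
\label{Main}

\paragraph{The requirements.}
Fix $\alpha \in (0,1)$. A system of Borel sets $C(y) \subset \R$, $y \in \N_0^J$, is \emph{exact} if for all $y$ and $\theta$ the acceptance region $\{x \in \XX^y : \theta \in C(y + xc)\}$ has $P^y_\theta$-probability at least $1-\alpha$.

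For a distribution $P$ on $\Z$, call a set \emph{feasible} if its probability is at least $1-\alpha$, and let $m_\alpha(P)$ be the least cardinality of a feasible set. Let $\nu$ be the standard logistic distribution, so that $\nu$ measures length on the scale $p = \logit^{-1}(\theta)$. As noted by Crow (1956), every exact system satisfies
\[
	\sum_{x \in \XX^y} \nu(C(y + xc))
	\ = \ \int \#\{x \in \XX^y : \theta \in C(y+xc)\} \, \nu(d\theta)
	\ \ge \ \int m_\alpha(P^y_\theta) \, \nu(d\theta) .
\]
An exact system is \emph{shortest} if equality holds for every fibre. This means that its acceptance regions have $m_\alpha(P^y_\theta)$ points for almost all $\theta$. Any other finite measure $\nu$ with a positive density gives the same notion.

A system is \emph{monotone} if each $C(y)$ is a nonempty closed interval whose two bounds are nondecreasing in $y_j$ when $c_j > 0$, and nonincreasing in $y_j$ when $c_j < 0$. This implies monotonicity in $x$ within a fibre, but it also ties all fibres together.

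\paragraph{Comparing distributions.}
From now on, each distribution $P$ has as its support a finite interval of integers $\XX_P$, and $f_P$ denotes its weight function. We write $Q \preceq P$ if
\begin{align}
	& f_Q(x) f_P(z) \ \ge \ f_Q(z) f_P(x) \quad\text{whenever } x < z , \label{LR} \\
	& f_P/f_Q \ \text{is convex on } \XX_Q , \quad\text{and}\quad f_Q/f_P \ \text{is convex on } \XX_P . \label{Convex}
\end{align}
Condition~\eqref{LR} is the usual likelihood ratio order. Let $\PP$ be the class of all $P$ such that
\begin{equation}
\label{Class}
	\frac{f_P(x-1)}{f_P(x)} \quad\text{and}\quad \frac{f_P(x+1)}{f_P(x)} \quad\text{are convex in } x \in \XX_P .
\end{equation}
The first ratio vanishes at $\min \XX_P$ and is positive afterwards, so it is strictly increasing. Thus \eqref{Class} strengthens the strict log-concavity assumed by D\"umbgen (2021). We shall see that $\PP$ contains all distributions $P^y_\theta$.

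\paragraph{Balanced windows.}
A \emph{window} is a nonempty set $[a,b] = \{a,\ldots,b\}$ of integers. We write $[a,b] \le [a',b']$ if $a \le a'$ and $b \le b'$. For a window $W$ with $P(W) > 0$ let
\[
	\beta_P(W) \ := \ \Ex_P(X \,|\, X \in W) - \Ex_P(X) .
\]
Adding a support point at the right end of a window, or removing one at the left end, increases the conditional mean. Hence
\begin{equation}
\label{BetaMon}
	\beta_P(W) \ < \ \beta_P(W') \quad\text{for distinct windows } W \le W' \text{ in } \XX_P .
\end{equation}

Let $P \in \PP$. A feasible window with $m_\alpha(P)$ points is called \emph{minimal}. By log-concavity, minimal windows exist, and $j \mapsto P(W+j)$ is unimodal for every window $W$. So the minimal windows are consecutive translates of each other, all contained in $\XX_P$. Sterne's method selects the most probable one. We make a different choice.

If $m_\alpha(P) \ge 2$, a minimal window $A = [a,b]$ is called \emph{balanced} if it satisfies the following two conditions:
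\begin{description}
\item[(L)] If $A - 1$ is feasible, then $\beta_P([a,b-1]) \le 0$.
\item[(R)] If $A + 1$ is feasible, then $\beta_P([a+1,b]) \ge 0$.
\end{description}
Thus the choice between two neighbouring minimal windows is decided by the sign of $\beta_P$ on their overlap. By \eqref{BetaMon} there is exactly one balanced window, unless $\beta_P$ vanishes on one of these overlaps, in which case there are two. If $m_\alpha(P) = 1$, a window is called balanced if it consists of a mode of $P$. In both cases let
\[
	A_\alpha(P) \ := \ \text{the leftmost balanced window of } P .
\]

\begin{Theorem}
\label{Rule}
Let $\alpha \in (0,1)$ and $P, Q \in \PP$.

\noindent
\textbf{(a)} \ If $Q \preceq P$, then $A_\alpha(Q) \le A_\alpha(P)$.

\noindent
\textbf{(b)} \ If $m_\alpha(P) \ge 2$, then $A_\alpha(P)$ contains a most probable window with $m_\alpha(P) - 1$ points. In all cases it contains a mode of $P$.
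\end{Theorem}

Apart from ties, part~(b) gives a simple description of the rule. Remove the least likely point from Sterne's acceptance region, and call the rest $W$. Add the left neighbour of $W$ if $\beta_P(W) > 0$, and the right neighbour if $\beta_P(W) < 0$. If the result is not feasible, keep Sterne's region. Note that $\beta_P(W) = 0$ is the familiar condition for unbiasedness of a two-sided test (Lehmann 1986).

\paragraph{The confidence intervals.}
We invert this rule and define
\[
	\lo(y) \ := \ \inf \bigl\{ \theta : \max A_\alpha(P^y_\theta) \ge 0 \bigr\} , \qquad
	\up(y) \ := \ \sup \bigl\{ \theta : \min A_\alpha(P^y_\theta) \le 0 \bigr\} ,
\]
and $C_\alpha(y) := \{\theta \in \R : \lo(y) \le \theta \le \up(y)\}$. The following theorem is our main result.

\begin{Theorem}
\label{Intervals}
For every $c$ as in Section~\ref{Setting} and every $\alpha \in (0,1)$, the system $C_\alpha$ is exact, shortest and monotone. If a permutation $\sigma$ of the cells satisfies $\sigma c = \pm c$, then $C_\alpha(\sigma y) = \pm C_\alpha(y)$. Moreover, $C_\alpha(y)$ contains the conditional maximum likelihood estimate of $\theta$ whenever the latter is unique and finite.
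\end{Theorem}

\paragraph{Limits of the construction.}
One might hope that \eqref{LR} alone suffices in Theorem~\ref{Rule}, that Theorem~\ref{Intervals} extends to stratified tables, or that monotonicity can always be made strict. None of this is true. For two two-by-two tables with a common log-odds ratio $\theta$, we condition on all margins and let the confidence sets depend on the margins and on the sum of the two upper left counts. Total length is summed over the values of this statistic, and monotonicity refers to all eight counts.

\begin{Theorem}
\label{Limits}
Let $0 < \alpha < 1/2$.

\noindent
\textbf{(a)} \ Let $h$ be a positive nondecreasing function on an interval $I$ of integers. The functions $h$ and $1/h$ are both convex if, and only if, one can assign a minimal window $A(P)$ to each $P \in \PP$ with $\XX_P \subset I$ such that $A(Q) \le A(P)$ whenever $f_P(x)$ is proportional to $h(x) f_Q(x)$, or to $e^{\delta x} f_Q(x)$ with $\delta > 0$.

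\noindent
\textbf{(b)} \ For the common odds ratio of two tables there is no exact system which is both shortest and monotone, even if all margins are required to be positive.

\noindent
\textbf{(c)} \ If $\alpha = 2^{-n}$ with an integer $n \ge 2$, then no shortest exact system of binomial confidence intervals has all its finite bounds strictly monotone in both counts.
\end{Theorem}

\section{Computation of the bounds}
\label{Computation}

A single bound can be found without constructing the other intervals of the system. We treat $\up(y)$; the lower bound follows on replacing $c$ by $-c$. Fix $y$, and write $P_\theta := P^y_\theta$ and $K := \max \XX^y$. If $K = 0$, then $\up(y) = \infty$, so assume that $K \ge 1$.

For $1 \le k < K$, the function $\theta \mapsto P_\theta([1,k])$ increases up to a unique maximizer $\eta_k$ and decreases afterwards; see Lemma~\ref{Transfer} below. We put $\eta_0 := -\infty$ and $\eta_K := \infty$.

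\begin{Theorem}
\label{Formula}
Let $0 < \alpha < 1/2$. Let $k \in \{1,\ldots,K\}$ be the smallest integer such that $P_\theta([1,k]) \ge 1 - \alpha$ for some $\theta$, and let
\[
	\ell \ := \ \min \bigl\{ \theta : P_\theta([1,k]) \ge 1-\alpha \bigr\} , \qquad
	r \ := \ \sup \bigl\{ \theta : P_\theta([0,k-1]) \ge 1-\alpha \bigr\} ,
\]
where $\sup \emptyset := -\infty$. Then
\[
	\up(y) \ = \ \max \bigl\{ \ell, \, \min\{\eta_{k-1}, r\} \bigr\} .
\]
\end{Theorem}

This leads to an algorithm in two stages, like that of D\"umbgen (2021) for Sterne's bounds. Quantities analogous to $k$ and $\ell$ appear in the Poisson intervals of Kabaila and Byrne (2001).

\paragraph{First stage.}
The numbers $\sup_\theta P_\theta([1,j])$ are nondecreasing in $j$. So $k$ is found by a binary search over $j$, which needs $O(\log(K+1))$ of the values $\eta_j$. Each of these is the only sign change of $\theta \mapsto \beta_{P_\theta}([1,j])$.

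\paragraph{Second stage.}
The number $\ell$ solves $P_\theta([1,k]) = 1-\alpha$ on the increasing branch of this function. If $r$ is finite, it solves $P_\theta([0,k-1]) = 1-\alpha$ on the decreasing branch. Both can be approximated by bisection.

\section{Examples}
\label{Examples}

\paragraph{Binomial parameters.}
Let $[L(x,n), U(x,n)]$ be the interval for $p$ after $x$ successes in $n$ trials. Theorem~\ref{Intervals} states that $\sum_x (U(x,n) - L(x,n))$ is minimal for every $n$, that $L(x,n) = 1 - U(n-x,n)$, and that
\[
	U(x,n+1) \ \le \ U(x,n) \ \le \ U(x+1,n+1) ,
\]
with the same inequalities for $L$. These are the length, symmetry and monotonicity requirements of Blyth and Still (1983). Monotonicity holds in the weak sense, which by Theorem~\ref{Limits}~(c) is all that is possible in general. Differentiating the binomial distribution function gives
\[
	\eta_k \ = \ \frac{1}{k} \Bigl( \log \binom{n-1}{x} - \log \binom{n-1}{x+k} \Bigr) , \qquad 1 \le k < n-x .
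\]

Table~\ref{Zero} returns to the example from the introduction. On the logit scale, Sterne's upper bounds are $-\frac17 \log\binom{41}{7}$ and $-\frac18\log\binom{42}{8}$. In Theorem~\ref{Formula} one obtains $k = 7$ and $\eta_6 < \ell$ for both sample sizes, so the new bound equals $\ell$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|} \hline
$n$ & Clopper--Pearson & Sterne & $U(0,n)$ \\\hline
41 & 0.086 & 0.082 & 0.076 \\
42 & 0.084 & 0.089 & 0.075 \\\hline
\end{tabular}
\caption{Upper ends of $95\%$-confidence intervals for $p$ when no success is observed.}
\label{Zero}
\end{table}

\paragraph{Odds ratios.}
Both bounds are nondecreasing in $y_{11}, y_{22}$ and nonincreasing in $y_{12}, y_{21}$. Transposing the table leaves the interval unchanged, while exchanging the rows or the columns replaces $\theta$ by $-\theta$. Suppose that the rows are treatment and control, the columns are success and failure, and $\lo(y) > 0$. Then this conclusion survives any number of further successes under treatment and failures under control. Yet for no choice of margins does another conditionally exact procedure have smaller total length.

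\paragraph{Finite populations.}
Let $\Hyp(N,M,n)$ be the distribution of the number of marked items among $n$ drawn from a population of size $N$ with $M$ marked items. It is a translate of $P^y_0$ for a two-by-two table $y$, so it lies in $\PP$. Raising $M$ by one multiplies the weights by a constant times $(N-M-n+x)/(M+1-x)$. This ratio and its reciprocal are convex, so $\Hyp(N,M,n) \preceq \Hyp(N,M+1,n)$. The roles of $M$ and $n$ are symmetric, and $\Hyp(N+1,M,n) \preceq \Hyp(N,M,n)$ by \eqref{AddOne} below.

By Theorem~\ref{Rule}, the window $A_\alpha(\Hyp(N,M,n))$ is therefore nondecreasing in $M$ and $n$, and nonincreasing in $N$. Bartroff et al.\ (2023) constructed minimal windows which are monotone in $M$. Ours are monotone in all three arguments at once. In particular, inversion yields sets of consecutive integers both for an unknown $M$ and for an unknown population size $N$.

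\section{Proofs}
\label{Proofs}

The reflection $x \mapsto -x$ preserves $\PP$, reverses the relations $\preceq$ and $\le$, changes the sign of $\beta$, and maps balanced windows to balanced windows. We use this symmetry repeatedly. The proof of Theorem~\ref{Rule} relies on Lemmas~\ref{Transfer} and~\ref{Shift}, which are stated and proved directly after it.

\begin{proof}[\bf Proof of Theorem~\ref{Rule}]
For part~(a), let $A$ be any balanced window of $Q$, and let $B$ be any balanced window of $P$. We show that one of the following statements holds:
\begin{description}
\item[(i)] $A \le B$.
\item[(ii)] $B$ is a translate of $A$ strictly to the left, and both windows are balanced for both distributions.
\end{description}
This suffices, since (ii) is impossible if $A$ is the leftmost balanced window of $Q$. The claim is invariant under reflection, so we may assume that $|A| \le |B| =: m$. Put $a := \min A$. If $a \le \min B$, then (i) holds. Hence suppose that $\min B < a$.

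If $m = 1$, write $B = \{z\}$. Then $f_Q(z) \le f_Q(a)$ and $f_P(a) \le f_P(z)$. By \eqref{LR} both are equalities, which gives (ii).

Now let $m \ge 2$, and consider the windows
\[
	V \ := \ [a, a+m-1] \ \supset \ A , \qquad W \ := \ [a,a+m-2] .
\]
It follows from \eqref{LR} that $\XX_Q \le \XX_P$. Thus $\min B < a \le \max \XX_P$, so $P(V) > 0$. We claim that $V$ is feasible for $P$. This is clear if $P(V) \ge P(B)$. Otherwise $V$ has a more probable translate to its left, and $\beta_P(V) > 0$ by Lemma~\ref{Shift}. Lemma~\ref{Transfer}~(a) then gives $P(V) \ge Q(V) \ge 1-\alpha$.

So $B$ and $V$ are minimal for $P$, and hence so is $B+1$. Condition (R) and \eqref{BetaMon} imply that
\begin{equation}
\label{Chain}
	0 \ \le \ \beta_P(B \cap (B+1)) \ \le \ \beta_P(W) .
\end{equation}
Another application of Lemma~\ref{Transfer}~(a) yields
\[
	Q(W) \ \le \ P(W) \ < \ 1-\alpha ,
\]
where the last inequality holds because $W$ has only $m-1$ points. Therefore $A$ is not contained in $W$, which means that $A = V$.

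Since $|A| = |B|$, the reflected argument applies as well. It shows that $A-1$ is feasible for $Q$, and that $\beta_Q(W) \le 0$, because $W = A \cap (A-1)$. By Lemma~\ref{Transfer}~(b), $\beta_Q(W) = \beta_P(W) = 0$. Now \eqref{Chain} and \eqref{BetaMon} force $W = B \cap (B+1)$, that is, $B = A-1$. For each of the two distributions, $A$ and $B$ are neighbouring minimal windows on whose overlap $\beta$ vanishes. So both are balanced, and (ii) holds.

For part~(b), let $A = [a,b]$ be balanced for $P$, with $m \ge 2$ points. Suppose that it contains no most probable window with $m-1$ points. By symmetry we may assume that $[a+1,b]$ has a more probable translate to its right. Lemma~\ref{Shift} gives $\beta_P([a+1,b]) < 0$ and $f_P(b+1) > f_P(a+1)$. By log-concavity, $f_P(b+1) > f_P(a)$, so $A+1$ is feasible. This contradicts (R). Finally, a most probable window of a given size contains a mode, and for $m = 1$ the last assertion holds by definition.
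\end{proof}

\begin{Lemma}
\label{Transfer}
Let $Q \preceq P$, and let $W$ be a window.

\noindent
\textbf{(a)} \ If $P(W) > 0$ and $\beta_P(W) \ge 0$, then $Q(W) \le P(W)$. If $Q(W) > 0$ and $\beta_Q(W) \le 0$, then $P(W) \le Q(W)$. In either case the conclusion is strict if $Q \ne P$ and the value of $\beta$ is nonzero.

\noindent
\textbf{(b)} \ If $P(W), Q(W) > 0$ and $\beta_Q(W) \le 0 \le \beta_P(W)$, then $\beta_Q(W) = \beta_P(W) = 0$.

\noindent
\textbf{(c)} \ If $W \subsetneq \XX^y$, then $\frac{d}{d\theta} \log P^y_\theta(W) = \beta_{P^y_\theta}(W)$ has at most one zero. If it has one, it is positive to the left and negative to the right of it.
\end{Lemma}

\begin{Lemma}
\label{Shift}
Let $P \in \PP$, and let $W = [a,b]$ satisfy $P(W) > 0$. If $W$ has a more probable translate to its left, then $f_P(a-1) > f_P(b)$ and $\beta_P(W) > 0$. If it has a more probable translate to its right, then $f_P(b+1) > f_P(a)$ and $\beta_P(W) < 0$. Moreover, if the mean of $P$ is an integer, it is a mode.
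\end{Lemma}

The proof of Lemma~\ref{Transfer} is a sign-change argument of the type familiar from total positivity (Karlin 1968). Part~(c) is classical, and D\"umbgen (2021) shows that $\log P^y_\theta(W)$ is even strictly concave. The function $\tau$ in the proof of Lemma~\ref{Shift} is the discrete Stein kernel of $P$.

\begin{proof}[\bf Proof of Lemma~\ref{Transfer}]
In part~(a) it suffices to prove the first assertion. If $P(W) = 1$, then $\beta_P(W) = 0$ and there is nothing to show. Otherwise write $W \cap \XX_P = [a,b]$. Since $\beta_P(W) \ge 0$, we have $a > \min \XX_P$. The points of $\XX_Q \setminus \XX_P$ lie to the left of $\XX_P$, so none of them belongs to $W$.

The function $u := f_Q/f_P$ is convex and nonincreasing on $\XX_P$. Let $v$ be the affine function which agrees with $u$ at $a-1$ and $b$, and let $s \le 0$ be its slope. Then $u \le v$ on $[a,b]$ and $u \ge v$ on $\XX_P \setminus [a,b]$. With $\phi := 1_W - P(W)$ this means that $(u - v)\phi \le 0$ on $\XX_P$. Now
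\[
	Q(W) - P(W) \ = \ \Ex_Q \, \phi
	\ = \ \Ex_P \bigl( (u - v) \phi \bigr) + s P(W) \beta_P(W) - P(W) \, Q(\Z \setminus \XX_P) ,
\]
which is a sum of three nonpositive terms. Suppose that all three vanish and $\beta_P(W) > 0$. Since $\phi$ has no zero, $u = v$ on $\XX_P$. Also $s = 0$ and $Q(\XX_P) = 1$. Hence $Q = P$.

Part~(b) is obvious if $Q = P$. Otherwise part~(a) gives $Q(W) \le P(W) \le Q(W)$, and neither inequality can be strict.

For part~(c), note that $P^y_\theta \preceq P^y_{\theta'}$ for $\theta < \theta'$, because exponential functions are convex. If the derivative had two zeros, part~(b) would force it to vanish between them. The analytic function $\theta \mapsto P^y_\theta(W) \in (0,1)$ would then be constant, whereas its limits at $\pm\infty$ lie in $\{0,1\}$. The signs on either side of a zero follow from part~(b) as well.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Shift}]
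Write $f := f_P$, $\XX_P = [x_0,x_1]$ and $\mu := \Ex_P(X)$. The function
\[
	g(x) \ := \ \sum_{z > x} (z - \mu) f(z)
\]
is positive for $x_0 \le x < x_1$ and zero elsewhere. We first show that $\tau := g/f$ is nonincreasing on $\XX_P$.

Let $\rho(x) := f(x-1)/f(x)$ and $\tau(x_0 - 1) := 0$. Dividing the identity $g(x-1) - g(x) = (x - \mu) f(x)$ by $f(x)$ gives
\[
	\tau(x) \ = \ \rho(x) \tau(x-1) - (x - \mu) , \qquad x \in \XX_P .
\]
Consequently the increments $d(x) := \tau(x+1) - \tau(x)$ satisfy
\[
	d(x) \ = \ \rho(x) \, d(x-1) + \gamma(x) , \qquad
	\gamma(x) \ := \ \bigl( \rho(x+1) - \rho(x) \bigr) \tau(x) - 1 ,
\]
for $x_0 \le x < x_1$. Suppose that $d(x) > 0$ for some $x$ in this range, and take the smallest such $x$. Since $\rho(x_0) = 0$, we have $\rho(x) d(x-1) \le 0$, so $\gamma(x) > 0$. By \eqref{Class}, the increments of $\rho$ are positive and nondecreasing. If $x + 1 < x_1$, then $\tau(x+1) > \tau(x) \ge 0$ implies that $\gamma(x+1) \ge \gamma(x) > 0$, and hence $d(x+1) > 0$. By induction, $\tau(x_1) > \tau(x) \ge 0$. This contradicts $g(x_1) = 0$.

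Now suppose that $W$ has a more probable translate to its left. Then $f(z) > f(z + |W|)$ for some $z \le a-1$. Since $W$ meets $\XX_P$, it follows that $[z,a] \subset \XX_P$. By log-concavity, $f(x + |W|)/f(x)$ is nonincreasing in $x \in \XX_P$, so $f(a-1) > f(b)$. Furthermore, $g(a-1) > 0$. Either $b \notin \XX_P$ and $g(b) = 0$, or
\[
	g(b) \ = \ \tau(b) f(b) \ \le \ \tau(a-1) f(b) \ < \ g(a-1) .
\]
In both cases $P(W) \beta_P(W) = g(a-1) - g(b) > 0$. The second assertion follows by reflection.

Finally, let $\mu$ be an integer, and assume that $P$ is not a point mass. Then $g(\mu-1) = g(\mu) > 0$, so $\tau(\mu-1) \ge \tau(\mu)$ yields $f(\mu-1) \le f(\mu)$. By reflection, $f(\mu+1) \le f(\mu)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Intervals}]
For $x \in \XX^y$,
\[
	\frac{w^y_{x-1}}{w^y_x} \ = \
	\prod_{j : c_j > 0} \ \prod_{i=0}^{c_j - 1} (y_j + c_j x - i)_+ \ \cdot
	\prod_{j : c_j < 0} \ \prod_{i=1}^{|c_j|} \frac{1}{y_j + c_j x + i} .
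\]
Each factor is nonnegative, nondecreasing and convex on $\XX^y$, and these properties pass to the product. Replacing $c$ by $-c$ shows that $w^y_{x+1}/w^y_x$ is convex, too. Thus $P^y_\theta \in \PP$.

Write $A^y_\theta := A_\alpha(P^y_\theta)$. Since $P^y_\theta \preceq P^y_{\theta'}$ for $\theta < \theta'$, both ends of $A^y_\theta$ are nondecreasing in $\theta$ by Theorem~\ref{Rule}~(a). Hence $D(y) := \{\theta : 0 \in A^y_\theta\}$ is an interval. By Theorem~\ref{Rule}~(b), it contains all $\theta$ for which $0$ is the only mode of $P^y_\theta$. By strict log-concavity these form a nonempty open interval, whose closure consists of all $\theta$ for which $0$ is a mode. So $D(y)$ is nonempty, and its closure is $C_\alpha(y)$. At the conditional maximum likelihood estimate, $P^y_\theta$ has mean $0$. Thus Lemma~\ref{Shift} shows that this estimate lies in $C_\alpha(y)$.

The rule commutes with translations, so $A^{y+xc}_\theta = A^y_\theta - x$ for $x \in \XX^y$. Therefore the acceptance regions of the system $D$ are the minimal windows $A^y_\theta$. Passing to closures enlarges them for only finitely many $\theta$ per fibre. Hence $C_\alpha$ is exact and shortest.

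Next let $y'$ arise from $y$ by adding one to the count $y_j$. Then $\XX^y \subset \XX^{y'}$ and
\[
	w^y_x \ = \ (y_j + 1 + c_j x) \, w^{y'}_x \quad\text{for all } x \in \Z .
\]
One likelihood ratio is affine, and the other is the reciprocal of a positive affine function. Both are convex, whence
\begin{equation}
\label{AddOne}
	P^{y'}_\theta \ \preceq \ P^y_\theta \ \text{ if } c_j > 0 , \qquad
	P^y_\theta \ \preceq \ P^{y'}_\theta \ \text{ if } c_j < 0 .
\end{equation}
In the first case, Theorem~\ref{Rule}~(a) gives $A^{y'}_\theta \le A^y_\theta$ for all $\theta$, so $\lo(y') \ge \lo(y)$ and $\up(y') \ge \up(y)$. In the second case the inequalities are reversed. This proves monotonicity.

If $\sigma c = c$, then $P^{\sigma y}_\theta = P^y_\theta$. If $\sigma c = -c$, then $P^{\sigma y}_{-\theta}$ is the reflection of $P^y_\theta$, so $A^{\sigma y}_{-\theta} = - A^y_\theta$ whenever $P^y_\theta$ has only one balanced window. By Lemma~\ref{Transfer}~(c), and because ties between modes occur for only finitely many $\theta$, this excludes only finitely many $\theta$. Thus the nondegenerate intervals $D(\sigma y)$ and $-D(y)$ have the same closure.
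\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Limits}]
In part~(a), convexity is sufficient by Theorem~\ref{Rule}. For the converse, reflection replaces $h(x)$ by $1/h(-x)$, so it is enough to show that $h$ is convex. Suppose it is not. After translating and rescaling we may assume that $h(0) = 1$ and $h(-1) + h(1) < 2$.

For $u, v > 0$ let $Q_{u,v}$ have weights proportional to $u, 1, v$ on $-1, 0, 1$. This distribution belongs to $\PP$ if $uv \le 1/2$, in particular if $u + v \le 1$. With $\kappa := \alpha/(1-\alpha) < 1$, the set $\{0\}$ is feasible if, and only if, $u + v \le \kappa$. In that case it is the only minimal window. Choose $u < v$ with $u + v = \kappa$, so close to each other that $u h(-1) + v h(1) < \kappa$. For $t > 1$ close to $1$, the numbers $u' := u/t$ and $v' := vt$ satisfy
\[
	\kappa \ < \ u' + v' \ < \ 1 , \qquad u' h(-1) + v' h(1) \ < \ \kappa .
\]
The assumed monotonicity gives
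\[
	\{0\} \ = \ A(Q_{u,v}) \ \le \ A(Q_{u',v'}) \ \le \ A \bigl( Q_{u' h(-1), \, v' h(1)} \bigr) \ = \ \{0\} .
\]
So $A(Q_{u',v'}) = \{0\}$, which is not feasible.

For part~(b), choose integers $1 < s < t$ such that $\varepsilon := s/(s+t)$ satisfies
\[
	\frac{t}{t+1} \, (1 - \varepsilon) \ > \ 1-\alpha , \qquad 2 \varepsilon (1 - \varepsilon) \ > \ \alpha .
\]
This is possible with $\varepsilon$ slightly smaller than $\alpha$ and $t$ large. Consider the tables
\begin{align*}
	S_0 &= (0,1; s, t-1) , & S_1 &= (1,0; s-1,t) , & S' &= (0,1;1,t-1) , \\
	T_0 &= (0,1; t, s-1) , & T_1 &= (1,0; t-1,s) , & T' &= (1,0;t-1,1) .
\end{align*}
The sets $\{S_0,S_1\}$ and $\{T_0,T_1\}$ are fibres. At $\theta = 0$, the tables $S_1$ and $T_0$ have conditional probability $\varepsilon$, while $S'$ and $T'$ have conditional probability $t/(t+1)$. For $\theta$ near $0$, each of the pairs $(S',T_1)$ and $(S_0,T')$ therefore has probability greater than $1-\alpha$, given its margins.

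Suppose that a shortest monotone system exists. For the margins of either of these two pairs, and almost all $\theta$ near $0$, it accepts only the sum $1$. Fix such a $\theta$. It belongs to the interval for $(S',T_1)$, but not to the interval for $(S',T_0)$. By monotonicity, the latter interval lies below $\theta$. As $S_0$ arises from $S'$ by increasing $y_{21}$, the interval for $(S_0,T_0)$ lies below $\theta$ as well. In the same way, the interval for $(S_1,T')$ lies above $\theta$. As $T_1$ arises from $T'$ by increasing $y_{22}$, so does the interval for $(S_1,T_1)$. But $(S_0,T_0)$ and $(S_1,T_1)$ have the same margins, and their total conditional probability tends to $2\varepsilon(1-\varepsilon) > \alpha$ as $\theta \to 0$. This contradicts exactness.

For part~(c), consider $n$ trials. If $p$ is slightly larger than $1/2$, then $0$ is the only outcome with probability at most $\alpha$. If $p$ is slightly smaller than $1/2$, the only such outcome is $n$. Hence every shortest system of intervals has $U(0,n) = L(n,n) = 1/2$. Strict monotonicity would give $U(0,n+1) < 1/2 < L(n+1,n+1)$. For $n+1$ trials and $p \ne 1/2$ close to $1/2$, the probability of non-coverage would then be at least $p^{n+1} + (1-p)^{n+1} > \alpha$.
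\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Formula}]
Let $t := \max\{\ell, \min\{\eta_{k-1},r\}\}$, a finite number. By Lemma~\ref{Transfer}~(c) and \eqref{BetaMon} we have $\ell \le \eta_k$ and $\eta_{k-1} < \eta_k$. Hence $\ell \le t \le \eta_k$. The window $[1,k]$ is feasible whenever $\ell \le \theta \le \eta_k$. For the parameter $\theta$ under consideration we write $\beta := \beta_{P_\theta}$ and $A := A_\alpha(P_\theta) = [a,b]$. Since $\alpha < 1/2$, two different singletons cannot both be feasible.

First let $\theta$ be a real number with $\ell \le \theta \le \eta_k$ and $\theta > \min\{\eta_{k-1},r\}$. The infimum of these numbers is $t$. We show that $a \ge 1$, which implies that $\up(y) \le t$.

Suppose that $a \le 0$. As $[1,k]$ is feasible, $|A| \le k$ and $b \le k-1$. The window $[0,k-1]$ lies between the feasible windows $[a,a+k-1]$ and $[1,k]$, so it is feasible. Therefore $k \ge 2$ and $\theta \le r$. It follows that $\theta > \eta_{k-1}$, that is, $\beta([1,k-1]) < 0$. The window $A+1$ is not feasible. This is clear if $|A| = 1$, and otherwise it follows from (R) and $[a+1,b] \le [1,k-1]$. Lemma~\ref{Shift} yields $\beta(A+1) > 0$, so $b + 1 > k-1$ by \eqref{BetaMon}. But then $A+1$ contains $[1,k]$ and is feasible, a contradiction.

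Now let $\theta < t$. We show that $a \le 0$, which implies that $\up(y) \ge t$.

Suppose that $a \ge 1$. Then $[1,b]$ is feasible, so $b \ge k$. Put $j := \min\{b-1,k\}$. We claim that $j \ge 1$, that $\beta([1,j]) > 0$, and that $[0,b-1]$ is feasible for some parameter $\theta' > \theta$. If $b > k$, this holds with $\theta' = t$, because $\theta < \eta_k$. If $b = k$, then $\theta \ge \ell$, so $\theta < \min\{\eta_{k-1},r\}$, and the claim follows again.

The window $A-1$ is not feasible. This is clear if $|A| = 1$, and otherwise it follows from (L) and $[a,b-1] \ge [1,j]$. Lemma~\ref{Shift} yields $\beta(A-1) < 0$. By \eqref{BetaMon} this forces $a = 1$, so $A - 1 = [0,b-1]$. Lemma~\ref{Transfer}~(a) now gives
\[
	P_{\theta'}([0,b-1]) \ \le \ P_\theta([0,b-1]) \ < \ 1-\alpha ,
\]
contrary to the choice of $\theta'$.
\end{proof}

\end{document}
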